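# Exact minimax risk for kink location estimators in a nonparametric regression model with arbitrary stationary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax quadratic risk for locating a jump in the first derivative of a regression function is determined for stationary noise that is restricted only by an envelope on the moments of its local averages. The envelope may be anything between that of white noise and a constant, so correlations need not decay at all. The rate is expressed through a convex minorant of the envelope. Whenever it is faster than the usual balance of bias and variance, the exact constant is obtained as well. In particular, the minimax root mean squared error for a kink of size $a$ on a background of smoothness $s$, in arbitrary stationary noise of standard deviation $\sigma\to0$, is asymptotic to $\pi s\sigma/\{a(s-1)\log(1/\sigma)\}$. For sub-Gaussian noise a single estimator attains this bound without knowing the level or the dependence of the noise, and without ergodicity.

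## 1. Introduction

A kink is a jump in the first derivative of a regression function. Minimax rates for its location in Gaussian white noise are due to Goldenshluger, Tsybakov and Zeevi (2006), Cheng and Raimondo (2008) and Goldenshluger et al. (2008). This paper considers the model
$$dY(x)=\mu(x)\,dx+dZ(x),\qquad x\in[0,1],\tag{1}$$
where $Z$ has stationary increments. The standard choice for long-range dependence is $Z=\varepsilon^\alpha B_H$, with $B_H$ a fractional Brownian motion, $\alpha=2-2H$ and $\varepsilon=n^{-1/2}$. For that choice Wishart (2009) attained the rate $n^{-\alpha s/(2s+\alpha)}$ in probability, and Wishart (2011) gave the corresponding lower bound for the quadratic loss.

This rate degenerates as $\alpha\to0$. The question studied here is how well a kink can be located when the dependence is stronger than any power law, or is simply unknown. The regression functions and the noise processes are defined as follows.

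**Definition 1.** Fix an integer $s\ge2$ and constants $a,L>0$. For $\theta\in[1/4,3/4]$, write $\mu\in\mathscr F_s(\theta)$ if $\mu=f_-$ on $[0,\theta]$ and $\mu=f_+$ on $[\theta,1]$, where

1. $f_\pm\in C^s[0,1]$, with $|f_\pm^{(2)}|\le L$ and $|f_\pm^{(s)}|\le L$;
2. the difference $\Delta=f_+-f_-$ satisfies $\Delta(\theta)=0$ and $|\Delta^{(1)}(\theta)|\ge a$.

Wishart (2011) uses a Fourier integrability condition instead. To allow a kink, that condition has to be read as a bound on the smooth part of $\mu$, as in Goldenshluger et al. (2006). The functions in the lower bound below also satisfy it in that form.

**Definition 2.** An *envelope* is a non-increasing function $v:(0,\infty)\to(0,\infty)$ such that $lv(l)$ is non-decreasing. Fix $p>2$ and $\kappa\ge1$. Write $Z\in\mathscr Z(v)$ if $\{Z(x)\}_{x\in\mathbb R}$ is measurable and centred, $Z(0)=0$, its increments are stationary in the wide sense, and for all $x$ and all $l>0$,
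$$\Big\|\frac{Z(x+l)-Z(x)}l\Big\|_2^2\le v(l),\qquad \Big\|\frac{Z(x+l)-Z(x)}l\Big\|_p^2\le\kappa p\,v(l).\tag{2}$$
Write $Z\in\mathscr Z^*(v)$ if, in addition, the increments are strictly stationary and (2) holds for every $p\ge2$.

For Gaussian $Z$ the first inequality in (2) already gives $Z\in\mathscr Z^*(v)$. Fractional noise has the envelope $v(l)=(nl)^{-\alpha}$. The constant envelope $v\equiv\sigma^2$ admits $dZ=e(x)\,dx$ for every centred, mean-square continuous stationary process $e$ with $\|e(x)\|_2^2\le\sigma^2$ and $\|e(x)\|_p^2\le\kappa p\sigma^2$, whatever its correlations. The object of study is
$$\mathcal R(v)=\inf_{\widehat\theta}\ \sup_{\theta}\ \sup_{\mu\in\mathscr F_s(\theta)}\ \sup_{Z\in\mathscr Z(v)}\mathbb E|\widehat\theta-\theta|^2 .$$

The closest earlier results assume polynomial decay of the dependence. Besides those above, they include Wang (1999) for indirect observations, Wishart and Kulik (2010) for kinks in random designs, and Ben Hariz, Wylie and Zhang (2007) for a change in distribution. Pötscher and Preinerstorfer (2019) show that common tests for trend lose all control of their size over large classes of stationary errors. No minimax result for kinks without decay of correlations, and no exact constant for the quadratic risk in this nonparametric problem, is known to the author.

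The improvement found here has a simple source. The Hilbert transform does not increase the variance of a stationary process, but it turns $(x-\theta)_+$ into a multiple of the steeper function $(x-\theta)\log|x-\theta|$. The logarithmic growth of a conjugate series at a jump goes back to Lukács (1920), and was used for edge detection by Gelb and Tadmor (1999). It is combined below with the zero-crossing method of Goldenshluger et al. (2006). Pairing a filter with a least favourable spectrum is a standard idea in robust signal processing (Kassam and Poor, 1985). The adaptive estimator uses the progressive mixture rule of Yang (2000) and Catoni (2004), with a shift argument familiar from the prediction of stationary sequences (Morvai, Yakowitz and Algoet, 1997).

## 2. Minimax risk

Given an envelope $v$, let $h$ be the unique solution of $h^{2s}=v(h)$, and put
$$\sigma=h^s,\qquad t_0=\log(1/h),\qquad t_1=\log(1/\sigma)=st_0,\qquad V(t)=v(e^{-t}).$$
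Thus $h$ is the bandwidth that balances bias and variance, and $\sigma$ is the error that this balance suggests. Let $M$ be the greatest convex function on $[t_0,t_1]$ with $M(t_0)=0$ and $M\le V$. Let $m$ be its left derivative, extended by continuity to $t_0$, and define
$$J=\int_{t_0}^{t_1}\frac{dt}{m(t)},\qquad N=\sigma\sqrt J .$$
The quantity $N$ acts as the number of scales that carry information about $\theta$. Lemma 1 shows that $e^{-1}\le N\le t_1-t_0$.

All limits are taken along an arbitrary sequence of envelopes $v=v_n$ with $h\to0$, while $s,a,L,p,\kappa$ stay fixed.

**Theorem 1.** *For every such sequence, $\mathcal R(v)\asymp\sigma^2/N^2$. If $N\to\infty$, then*
$$\mathcal R(v)=(1+o(1))\,\frac{\pi^2\sigma^2}{a^2N^2}.$$
*Both lower bounds hold for a single Gaussian $Z\in\mathscr Z^*(v)$ whose law is known to the statistician.*

The estimator in Theorem 1 uses $v$. The law of the noise cannot in general be estimated, since it may be a single sinusoid with random amplitude. Exact adaptation is nevertheless possible.

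**Theorem 2.** *There is an estimator $\theta^*$, depending only on $s$, $a$ and $L$, such that for every sequence of envelopes with $h\to0$ and $N\ge\{\log\log(1/h)\}^2$,*
$$\sup_\theta\ \sup_{\mu\in\mathscr F_s(\theta)}\ \sup_{Z\in\mathscr Z^*(v)}\mathbb E|\theta^*-\theta|^2=(1+o(1))\,\frac{\pi^2\sigma^2}{a^2N^2}.$$

By the Cauchy–Schwarz inequality, $N^2\ge u^2V(t_0)/V(t_0+u)$ for $0<u\le t_1-t_0$. Hence $N\to\infty$ for every envelope $v(l)=\ell(nl)$ in which $\ell$ tends to zero and is slowly varying at infinity. Also, $N\sim t_1-t_0$ whenever $V(t_1)\sim V(t_0)$. This gives the first two of the following cases, and Theorem 2 applies to both.

**Arbitrary stationary noise.** If $v\equiv\sigma^2$ and $\sigma\to0$, then
$$\mathcal R(v)\sim\left(\frac{\pi s}{a(s-1)}\cdot\frac{\sigma}{\log(1/\sigma)}\right)^2 .$$
The least favourable spectral density is essentially proportional to $1/|\omega|$ between the frequencies $\sigma^{-1/s}$ and $\sigma^{-1}$. Smoothness affects only the constant, and by a factor of at most four.

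**Logarithmic decay.** If $v(l)=\{\log(e^\beta+nl)\}^{-\beta}$ with $\beta>0$, then $\sigma^2\sim(\log n)^{-\beta}$ and
$$\mathcal R(v)\sim\left(\frac{2\pi s}{a\beta(s-1)}\right)^2\frac1{(\log n)^\beta(\log\log n)^2}.$$

**Polynomial decay.** If $v(l)=(nl)^{-\alpha}$ with $0<\alpha\le1$, then $M$ is linear up to $t_0+1/\alpha$ and equals $V$ afterwards. So $N^2\to2/(e\alpha^2)$ and $\mathcal R(v)\asymp n^{-2\alpha s/(2s+\alpha)}$. The rate in the lower bound of Wishart (2011) is therefore attained in quadratic risk, without Gaussianity or self-similarity. The exact constant for bounded $N$ is not determined here.

Section 4.4 shows that the minimax risk is of order $\sigma^2$ if stationarity is removed from Definition 2. The whole factor $N^2$ is thus due to stationarity.

## 3. Preliminaries

Throughout, $C$ and $c$ are positive constants that may change between occurrences, and $h$ is taken sufficiently small. All bounds are uniform in $\theta$, $\mu$ and $Z$. The definition of an envelope gives
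$$V(t_0)=\sigma^2,\qquad V(t+y)\le e^{y_+}V(t)\quad(t,y\in\mathbb R).\tag{3}$$
Define the probability density $w=1/(Jm)$ on $[t_0,t_1]$, and set $w=0$ elsewhere.

**Lemma 1.** *The function $w$ is non-increasing on $[t_0,t_1]$, $w\le1/N$, and $e^{-1}\le N\le t_1-t_0$. If a measure $\nu$ satisfies $\nu(-\infty,t]\le V(t)$ for all $t$, then $\int w^2\,d\nu\le1/J$.*

*Proof.* Since $M(t)\ge\sigma^2(t-t_0)/(t_1-t_0)$, the non-decreasing function $m$ is positive. Call $t$ a contact point if $M(t)=V(t)$. As $V$ is Lipschitz on $[t_0,t_1]$, the point $t_1$ is a contact point. Away from contact points $m$ is locally constant, for otherwise $M$ could be raised to a short chord.

Let $t^*>t_0$ be the first contact point, and let $m_0$ be the slope before it. Then $m_0(t^*-t_0)\ge\sigma^2$, so $J\ge\sigma^2/m_0^2$ and $w\le1/(Jm_0)\le1/N$. Integrating gives $N\le t_1-t_0$. On $[t_0,t_0+1]$, convexity gives $m\le M(t_0+2)\le e^2\sigma^2$, whence $N\ge e^{-1}$.

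For $y>0$, a non-empty level set $\{w^2>y\}$ is an interval from $t_0$ to a contact point $t(y)$. Therefore
$$\nu\{w^2>y\}\le V(t(y))=M(t(y))=\int_{\{w^2>y\}}m(t)\,dt.$$
Integration over $y$ gives $\int w^2d\nu\le\int w^2m=1/J$. ∎

Write $\widetilde\chi(\omega)=\int e^{i\omega x}\chi(x)\,dx$. Integrals of smooth, compactly supported functions against $dY$ or $dZ$ are defined by parts. Every $Z\in\mathscr Z(v)$ has a spectral measure $F$ on $[0,\infty)$, with $\operatorname{Var}\int\chi\,dZ=\int|\widetilde\chi|^2dF$ for such functions and for indicators of intervals (Yaglom, 1987).

Let $\nu$ be the image of $F|_{(0,\infty)}$ under the logarithm. With $\operatorname{sinc}x=(\sin x)/x$, the first condition in (2) reads
$$F\{0\}+\int\operatorname{sinc}^2(e^{t-y}/2)\,\nu(dt)\le V(y),\qquad y\in\mathbb R.\tag{4}$$
In particular, for $D\ge1$,
$$\nu(-\infty,t]\le(1+Ce^{-2D})\,V(t+D).\tag{5}$$

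Fix an odd function $\psi\in C^\infty$, supported in $1\le|y|\le2$, with $\int_1^2\psi=1$ and $\int_1^2y^i\psi(y)\,dy=0$ for $1\le i<s$. Define the probe
$$T_l(x)=\frac1l\int\psi\Big(\frac{y-x}l\Big)\,dY(y),$$
and let $\xi_l(x)$ be the same integral against $dZ$. Both are smooth in $x$. Taylor's formula gives a constant $C_0=C_0(s,L)>0$ such that, whenever the kernel is supported in $[0,1]$,
$$\begin{aligned}|T_l(x)-\xi_l(x)-\Delta(x)|&\le C_0l^s&&\text{if }|x-\theta|\le l,\\ |T_l(x)-\xi_l(x)|&\le C_0l^s&&\text{if }x\ge\theta+2l.\end{aligned}\tag{6}$$

Since $\xi_l(x)=-l^{-1}\int\psi'(u)\{Z(x+lu)-Z(x)\}\,du$, condition (2) gives $\|\xi_l(x)\|_p\le C\sqrt{p\,v(l)}$. The same holds for $l\xi_l'(x)$. Bounding a supremum by one value plus the integral of the absolute derivative yields
$$\Big\|\sup_{|y-x|\le l}|\xi_l(y)|\Big\|_p\le C\sqrt{p\,v(l)},\tag{7}$$
with $C$ independent of $p$.

For a continuous function $T$, let $\operatorname{zc}(T,x_0,b)$ be its smallest zero in $[x_0-2b,x_0+2b]$, or $x_0$ if there is none.

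**Lemma 2.** *If $|x_0-\theta|\le b$ and $6Lb<a$, then*
$$(a-6Lb)\,|\operatorname{zc}(T,x_0,b)-\theta|\le\sup_{|x-\theta|\le3b}|T(x)-\Delta(x)|.$$

*Proof.* On $|x-\theta|\le3b$ one has $|\Delta'|\ge a-6Lb$. This proves the claim when a zero is found. Otherwise $T$ has constant sign on $[\theta-b,\theta+b]$, whereas $\Delta(\theta\pm b)$ have opposite signs. The supremum is then at least $(a-6Lb)b$. ∎

The estimators use an average of probes over many scales. For $D\ge1$ and a bounded, compactly supported $q\ge0$ with $\bar q=\int q>0$, put
$$T^q(x)=\frac1{\bar qD}\int_{2D}^{3D}\!\!\int q(t)\,T_{e^{r-t}}(x)\,dt\,dr .$$
Let $\xi^q$ be its noise part. Given $b>0$, put $S^q(x)=\sup_{|y-x|\le3b}|\xi^q(y)|$. When $q$ is constant on a long interval, the kernel of $T^q$ is a truncation of the Hilbert kernel $1/y$.

**Lemma 3.** *If $0\le q\le w$, $b\le\sigma e^D$ and $Z\in\mathscr Z(v)$, then*
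$$\|S^q(x)\|_2\le\frac{\pi+C/D}{\bar q\sqrt J}.$$

*Proof.* Let $G(u)=\int\psi(y)\sin(e^uy)\,dy$. Smoothness of $\psi$ and its vanishing first moment give $|G(u)|\le Ce^{-3|u|}$. Dirichlet's integral gives $\int G=\pi$.

Let $U$ be the uniform density on $[-3D,-2D]$, and let $K=G*U$. At frequency $e^u$ the Fourier transform of the kernel of $T^q$ has modulus $|(q*K)(u)|/\bar q$, and it vanishes at frequency zero. By the Cauchy–Schwarz inequality,
$$\bar q^{\,2}\operatorname{Var}\xi^q(x)\le\Big(\int|K|\Big)\int|K(y)|\int w^2(u-y)\,\nu(du)\,dy .$$
By (3) and (5), $\nu(-\infty,t+y]\le(1+Ce^{-2D})e^{(y+D)_+}V(t)$. Lemma 1, applied to the translate of $\nu$, gives
$$\bar q^{\,2}\operatorname{Var}\xi^q(x)\le\frac{1+Ce^{-2D}}J\Big(\int|K(y)|e^{(y+D)_+}dy\Big)^2.\tag{8}$$
Now $\int|K-\pi U|\le(2/D)\int|uG(u)|\,du$, and $|K(y)|\le Ce^{-3(y+2D)}$ for $y\ge-D$. So the integral in (8) is at most $\pi+C/D$.

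Differentiation multiplies the modulus of the transform by $e^u$. For $t\le t_1$ and $r\ge2D$ one has $e^u\le\sigma^{-1}e^{-2D}e^{u-t+r}$. Repeat the argument for (8) with $G_1(u)=e^u|G(u)|$ in place of $G$. The corresponding integral is at most $\int G_1(u)e^{u_+}du<\infty$, so
$$\|(\xi^q)'(x)\|_2\le\frac{C\sigma^{-1}e^{-2D}}{\bar q\sqrt J}.$$
The result follows from $\|S^q(x)\|_2\le\|\xi^q(x)\|_2+6b\|(\xi^q)'(x)\|_2$. ∎

## 4. Proof of Theorem 1

By passing to subsequences, it suffices to treat the two cases in which $N$ is bounded and $N\to\infty$. Recall that $1/J=\sigma^2/N^2$.

### 4.1. A preliminary estimator

Put $l_j=e^{-j}$. Choose $j_0$ so that for all $j\ge j_0$,
$$l_j\le1/100,\qquad 4Ll_j\le a,\qquad 12C_0l_j^s\le al_{j+1}.$$
Let $\phi$ be a smooth, even probability density supported in $[-1,1]$, with $\phi(0)>0$, and write $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$. Fix $\delta\le l_{j_0}/3$ with $a\phi_\delta(0)\ge5L$.

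Let $\theta_{j_0}$ be the smallest maximiser of $|\int\phi_\delta''(y-x)\,dY(y)|$ over $x\in[1/4,3/4]$. The mean of this integral differs from $\Delta'(\theta)\phi_\delta(\theta-x)$ by at most $L$. Hence $|\theta_{j_0}-\theta|\le\delta$ unless the supremum $S_*$ of its absolute noise part is at least $L$. As in (7), $\|S_*\|_p\le C\sqrt p\,\sigma$.

Define recursively
$$\theta_{j+1}=\operatorname{zc}(T_{l_j},\theta_j,l_j/3).$$
This sequence does not depend on $v$. It converges to a limit $\theta_\infty$, because $|\theta_{j+1}-\theta_j|\le2l_j/3$.

Let $S_j=\sup_{|x-\theta|\le l_j}|\xi_{l_j}(x)|$, and call $j$ *good* if $|\theta_j-\theta|\le l_j/3$. For a good $j$, Lemma 2, (6) and the bound on the steps give:

- **(P1)** $|\theta_{j+1}-\theta|\le(2/a)(C_0l_j^s+S_j)$.
- **(P2)** $|\theta_i-\theta|\le2l_j$ for $j\le i\le\infty$.
- **(P3)** If $j+1$ is not good, then $S_j\ge al_{j+1}/12$.

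Put $k=\lfloor t_0\rfloor$ and $\check\theta=\theta_{k+1}$. By (7), $\|S_j\|_p\le C\sigma$ for $j\le k$. There are three possibilities.

- The index $j_0$ is not good. This has probability at most $C\sigma^p$.
- The first index that is not good is $j+1$, where $j_0\le j<k$. This has probability at most $C(\sigma/l_j)^p$, and the error is then at most $2l_j$.
- All of $j_0,\dots,k$ are good. The error is then at most $C(\sigma+S_k)$.

Summing a geometric series gives
$$\mathbb P(|\check\theta-\theta|>y)\le C(\sigma/y)^p,\qquad y>0.\tag{9}$$
Thus $\mathbb E|\check\theta-\theta|^2\le C\sigma^2$, which is the upper bound when $N$ is bounded.

### 4.2. The exact upper bound

Let $N\to\infty$, and take
$$D=\sqrt N,\qquad b=\sigma e^D,\qquad q=w\,\mathbf 1_{[t_0+4D,\,t_1]},\qquad\widehat\theta=\operatorname{zc}(T^q,\check\theta,b).$$
By Lemma 1, $b\to0$ and $\bar q\ge1-4D/N\to1$. Every scale in $T^q$ is at least $\sigma e^{2D}\ge3b$. So for $|x-\theta|\le3b$, (6) gives
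$$|T^q(x)-\xi^q(x)-\Delta(x)|\le\frac{C_0}{\bar qN}\int_{t_0+4D}^\infty e^{s(3D-t)}dt\le\frac{C\sigma e^{-sD}}N=o(J^{-1/2}).$$
By Lemmas 2 and 3, the event $|\check\theta-\theta|\le b$ contributes at most $(1+o(1))\pi^2/(a^2J)$ to the risk.

On the complement, $|\widehat\theta-\theta|\le3|\check\theta-\theta|$. By (9), this contributes at most $C\sigma^2e^{-(p-2)D}=o(1/J)$.

### 4.3. The lower bounds

Fix $D\ge0$, and extend $m$ to the real line by
$$m^*(t)=\begin{cases}\sigma^2N^{-1}e^{t-t_0},&t<t_0,\\ m(t),&t_0\le t\le t_1,\\ \sigma^2N^{-1/2}e^{-(t-t_1)/2},&t>t_1.\end{cases}$$
By (3), the primitive $M^*(t)=\int_{-\infty}^tm^*$ is at most $\gamma_0V(t)$, where $\gamma_0=1+N^{-1}+2N^{-1/2}$. Put $\gamma=\gamma_0(1+8e^{-2D})$.

Let $Z$ be Gaussian with $F\{0\}=0$ and $\nu(dt)=\gamma^{-1}m^*(t-D)\,dt$. Since $\nu$ is finite, $Z$ is the integral of a stationary process. The inequality $\operatorname{sinc}^2x\le\min(1,x^{-2})$, integration by parts and (3) give
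$$\gamma\int\operatorname{sinc}^2(e^{t-y}/2)\,\nu(dt)\le M^*(y)+8e^{-2D}\int_y^\infty e^{-2(t-y)}M^*(t)\,dt\le\gamma V(y).$$
Hence (4) holds, and $Z\in\mathscr Z^*(v)$.

Suppose that $Y$ is observed on all of $\mathbb R$, which can only reduce the risk. By Parseval's identity, the Cameron–Martin norm of a drift $d$ is given by
$$\|d\|_*^2=\frac\gamma{\pi^2}\int\frac{|e^t\,\widetilde d(e^t)|^2}{m^*(t-D)}\,dt.$$
Two laws whose drifts differ by $d$ have Kullback–Leibler divergence $\|d\|_*^2/2$, and hence total variation distance at most $\|d\|_*$. This follows from the Cameron–Martin formula (Bogachev, 1998).

Let $R(x)=x_+$ and $R_h=\phi_h*R$, and define
$$\mu_z(x)=a\big\{R(x-\tfrac12-z)-R_h(x-\tfrac12-z)+R_h(x-\tfrac12)\big\}.$$
The last two terms form the smooth part $f$. It satisfies $|f^{(i)}|\le C|z|h^{-i}$ for $2\le i\le s$, and also $\int|\widetilde{f''}(\omega)||\omega|^{s-2}d\omega\le C|z|/\sigma$. Thus $\mu_z\in\mathscr F_s(\frac12+z)$ for $|z|\le c\sigma$.

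The difference $d_z=\mu_z-\mu_0$ has compact support, and
$$\widetilde d_z(\omega)=-ae^{i\omega/2}\,(e^{i\omega z}-1)\,\frac{1-\widetilde\phi(h\omega)}{\omega^2}.$$
Define a real function $\dot d$ by replacing the factor $e^{i\omega z}-1$ in this transform with $i\omega\mathbf 1\{|\omega|\le e^D/\sigma\}$. Use $|1-\widetilde\phi(u)|\le|u|$ for $|u|<e^D$, and $|\widetilde\phi(u)|\le C/|u|$ otherwise. This gives
$$I:=\|\dot d\|_*^2\le\frac{\gamma a^2J}{\pi^2}\Big\{(1+Ce^{-D})^2+\frac{e^{2D}}N\Big\}.\tag{10}$$
Next use $|e^{ix}-1-ix|\le x^2$ below the cut-off frequency, and $|e^{ix}-1|^2\le2|x|$ above it. This gives
$$\|d_z-z\dot d\|_*^2\le\frac{e^{2D}z^4I}{\sigma^2}+\frac{C\gamma N^{1/2}|z|}\sigma.\tag{11}$$

If $N$ is bounded, take $D=0$ and $z=c\sigma$. By (10), (11) and $N\ge e^{-1}$, the divergence between the laws under $\mu_0$ and $\mu_z$ is bounded. The error probability of every test between them is then bounded below (Tsybakov, 2009, Theorem 2.2). Consequently $\mathcal R(v)\ge c\sigma^2$.

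If $N\to\infty$, fix $\Gamma>0$ and restrict to $|z|\le\Gamma/\sqrt J=\Gamma\sigma/N$. These values are eventually admissible, and (11) tends to zero uniformly over them. An estimator of $z$ may be projected onto this interval, so that its loss is at most $4\Gamma^2/J$. Replacing $\mu_z$ by $\mu_0+z\dot d$ therefore changes its risk by $o(1/J)$.

In the latter family there is a sufficient statistic with law $\mathcal N(z,1/I)$. The van Trees inequality with the squared cosine prior (Gill and Levit, 1995) bounds the maximal risk below by $(I+\pi^2J/\Gamma^2)^{-1}$. By (10),
$$\liminf J\,\mathcal R(v)\ge\Big\{\frac{a^2}{\pi^2}(1+Ce^{-D})+\frac{\pi^2}{\Gamma^2}\Big\}^{-1}.$$
Letting $D\to\infty$ and $\Gamma\to\infty$ completes the proof. ∎

### 4.4. The assumptions on the noise

Stationarity was not used in Section 4.1, and without it that bound cannot be improved. Take $z=c\sigma$ and $dZ=\zeta d_z(x)\,dx$, with $\zeta$ standard normal. Here $|d_z|\le a|z|$, the support of $d_z$ has length at most $3h$, and $v(l)\ge\sigma^2\min(1,h/l)$. So (2) holds for small $c$. Testing $\mu_0$ against $\mu_z$ amounts to testing $\mathcal N(0,1)$ against $\mathcal N(1,1)$, and the risk is at least $c\sigma^2$.

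The second inequality in (2) cannot be dropped either. For $v\equiv\sigma^2$, let $Z$ equal the noise of Section 4.3 at a fixed small level $\sigma_0$ with probability $\sigma^2/\sigma_0^2$, and zero otherwise. The variance condition holds, and the risk is again at least $c\sigma^2$.

## 5. Proof of Theorem 2

The proof first finds $\sigma$ up to logarithmic factors, unless the noise is too small to matter. It then learns the weights $q$ from the data to the right of the kink. The notation of Section 4.1 is kept, with $\sigma_j=l_j^s$. Note that $1/J\ge\sigma^2/t_1^2$.

Let $\Omega$ be the event that $S_*<L$ and that $|\xi_{l_j}(x)|\le\sigma t_0$ for all $j_0\le j\le k$ and $x\in[0,1]$. Since (7) now holds for every $p$, a union bound gives $\mathbb P(\Omega^c)\le Ce^{-ct_0^2}=o(1/J)$. The estimator will be bounded, so $\Omega^c$ can be ignored. On $\Omega$, all indices up to $k+1$ are good by (P3).

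### 5.1. A rough noise level

Let $\widehat k$ be the first $j\ge j_0$ for which
$$\sup\{|T_{l_j}(x)|:\ \theta_j+3l_j\le x\le7/8\}>2C_0\sigma_j.$$
If there is none, put $\widehat k=\infty$ and $\sigma_\infty=0$. With $C_1=8e^sC_0/a$, it will be shown that on $\Omega$,
$$\sigma_{\widehat k}\le C\sigma t_0,\qquad|\theta_{\widehat k}-\theta|\le C_1\sigma_{\widehat k}+W,\qquad\text{where }\mathbb EW^2=o(1/J).\tag{12}$$

If $\widehat k\le k$, then (6) gives $C_0\sigma_{\widehat k}<\sigma t_0$. Otherwise $\sigma_{\widehat k}\le\sigma$. This proves the first claim, and shows that $\widehat k\ge k-C\log t_0$.

For the second claim, consider the events
$$A_j=\Big\{S_j>3C_0\sigma_j\ge\sup_{\theta+4l_j\le x\le7/8}|\xi_{l_j}(x)|\Big\}.$$
The translates of $A_j$ by $5il_j$, for integers $0\le i\le c/l_j$, are pairwise disjoint. Stationarity therefore gives $\mathbb P(A_j)\le Cl_j$. Moreover, if $j<\widehat k$ is good, then (6) shows that either $S_j\le3C_0\sigma_j$ or $A_j$ occurs.

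If $\widehat k=\infty$ and every index is good, then $\theta_{\widehat k}=\theta$. Otherwise let $j$ be the largest index below $\widehat k$ such that $j_0,\dots,j$ are all good. Then $j\ge k/2$, and there are two cases.

- If $j=\widehat k-1$, then (P1) bounds the error by $C_1\sigma_{\widehat k}+CS_j\mathbf 1_{A_j}$.
- If $j<\widehat k-1$, then (P3) forces $A_j$, and (P2) bounds the error by $2l_j\le CS_j\mathbf 1_{A_j}$.

When $j>2t_1$, (P2) also bounds the error by $2\sigma^2$. So one may take
$$W=2\sigma^2+C\max_{k/2\le j\le2t_1}S_j\mathbf 1_{A_j}.$$
Apply Hölder's inequality and (7) with $p=j$, and recall that $lv(l)$ is non-decreasing. For $j\ge k/2$,
$$\mathbb ES_j^2\mathbf 1_{A_j}\le Cj\,v(l_j)\,l_j^{1-2/j}\le Cj\,h^{1/2}\sigma^2 .$$
Hence $\mathbb EW^2\le Ct_0^2h^{1/2}\sigma^2$, which proves (12).

### 5.2. Learning the weights

For each sufficiently large integer $j$, an estimator $\theta^{(j)}$ is now defined without reference to $v$. Put
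$$D=\lceil(\log j)^{3/2}\rceil,\qquad b=(2/a)(C_0+1)\sigma_j,\qquad\tau=\sigma_j^2e^{-D}.$$
Let $\mathcal Q_j$ consist of the non-zero functions that are supported in $[j+4D,\,sj+D]$, are constant on each interval $[i,i+1)$ with $i\in\mathbb Z$, and take values in $\{0,j^{-2},2j^{-2},\dots,1\}$. Then $\log|\mathcal Q_j|\le Cj\log j$.

For $q\in\mathcal Q_j$, set
$$\theta^q=\operatorname{zc}(T^q,\theta_{j+1},b),\qquad X_q(x)=\min\{S^q(x),3ab\}^2,$$
$$g_q(x,y)=\frac{\exp(-\tau^{-1}\int_x^yX_q)}{\sum_{q'\in\mathcal Q_j}\exp(-\tau^{-1}\int_x^yX_{q'})}.$$
Let $\widehat X_q$ and $\widehat g_q$ be the observable versions, in which $T^q$ replaces $\xi^q$. With $x_j=\theta_{j+1}+l_j$, define
$$\theta^{(j)}=10\int_0^{1/10}\sum_{q\in\mathcal Q_j}\widehat g_q(x_j,x_j+y)\,\theta^q\,dy .$$

Write $\lambda_k=\lceil(\log k)^{5/4}\rceil$. The claim is that, uniformly over $\lambda_k/2\le k-j\le3\lambda_k$,
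$$\mathbb E|\theta^{(j)}-\theta|^2\mathbf 1_\Omega\le(1+o(1))\frac{\pi^2}{a^2J}.\tag{13}$$
For these $j$ one has $\sigma t_0\le\sigma_j\le\sigma e^{o(D)}$. Also $D=o(N)$, by the assumption on $N$. On $\Omega$, (P1) gives $|\theta_{j+1}-\theta|\le b$.

Every scale in $T^q$ lies in $[\sigma_je^D,\,l_je^{-D}]$. Lemma 2, (6) and the bound $|\theta^q-\theta|\le3b$ therefore give, on $\Omega$,
$$(a-6Lb)^2|\theta^q-\theta|^2\le X_q(\theta)+C\sigma_j^2e^{-2D}.$$
Similarly, $|\widehat X_q-X_q|\le C\sigma_j^2e^{-2D}$ on $[x_j,x_j+1/10]$. Since $|x_j-\theta|\le2l_j$ and $X_q\le C\sigma_j^2$,
$$\Big|\int_{x_j}^{x_j+y}\widehat X_q-\int_\theta^{\theta+y}X_q\Big|\le C\sigma_j^2(e^{-2D}+l_j)=o(\tau).$$
Hence $\widehat g_q(x_j,x_j+y)\le(1+o(1))\,g_q(\theta,\theta+y)$, uniformly in $q$ and $y$.

Apply Jensen's inequality, drop the indicator of $\Omega$, and translate the noise by $\theta+y$. This gives
$$a^2\,\mathbb E|\theta^{(j)}-\theta|^2\mathbf 1_\Omega\le(10+o(1))\,\mathbb E\int_0^{1/10}\sum_qg_q(-y,0)X_q(-y)\,dy+o(\tau).$$
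The integrand is the derivative in $y$ of $-\tau\log\sum_q\exp(-\tau^{-1}\int_{-y}^0X_q)$. So on every path, and for every $q^*\in\mathcal Q_j$, the integral is at most $\int_{-1/10}^0X_{q^*}+\tau\log|\mathcal Q_j|$. Therefore
$$a^2\,\mathbb E|\theta^{(j)}-\theta|^2\mathbf 1_\Omega\le(1+o(1))\,\|S^{q^*}(0)\|_2^2+C\tau j\log j .$$
The last term is $o(1/J)$, because $\tau/\sigma^2=e^{-D+o(D)}$ is smaller than every power of $1/t_0$.

Choose $q^*$ to be the largest member of $\mathcal Q_j$ below $w$. The permitted support contains $[t_0+4D,t_1]$, where $w$ is monotone, and $w\le1/N$ everywhere. Hence
$$\int q^*\ge1-\frac{4D+3}N-\frac Cj\to1.$$
Since $b\le\sigma e^D$, Lemma 3 now gives (13).

### 5.3. The estimator

Let $\bar\theta$ be the average of $\theta^{(j)}$ over $\widehat k-2\lambda_{\widehat k}<j\le\widehat k-\lambda_{\widehat k}$. Define $\theta^*$ by projecting $\bar\theta$ onto
$$[\theta_{\widehat k}-C_1\sigma_{\widehat k},\ \theta_{\widehat k}+C_1\sigma_{\widehat k}]$$
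and then onto $[0,1]$. Put $\theta^*=\theta_\infty$ if $\widehat k=\infty$. Put $\theta^*=1/2$ if $\widehat k$ is too small for the definition to apply, which does not happen on $\Omega$.

Work on $\Omega$. If $\sigma_{\widehat k}<\sigma/t_0^2$, then (12) gives $|\theta^*-\theta|\le2C_1\sigma/t_0^2+W$. This contributes $o(1/J)$ to the risk.

Otherwise (12) gives $|\widehat k-k|\le C\log t_0=o(\lambda_k)$. All indices in the average then belong to a deterministic set $\mathcal J$ of size $(1+o(1))\lambda_k$, on which (13) holds. Since $\theta$ lies within distance $W$ of the projection interval,
$$|\theta^*-\theta|\le W+\frac{1+o(1)}{\lambda_k}\sum_{j\in\mathcal J}|\theta^{(j)}-\theta|.$$
Minkowski's inequality and (13) give the required upper bound. The matching lower bound is that of Theorem 1, whose noise belongs to $\mathscr Z^*(v)$. ∎
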